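# Exact Le Cam Deficiencies for Phase Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In phase synchronization, each off-diagonal entry of $Y=z^*z^{*\mathrm H}+\sigma W$ is seen with probability $p$, where $z^*$ has $n$ unit-modulus entries and $W$ is complex Gaussian noise. Gao and Zhang showed that the optimal squared error is asymptotically $\frac{\sigma^2}{2p}$, as predicted by the Gaussian shift experiment with the same Fisher information. We determine how far this agreement extends from one loss function to all bounded ones. Assume $np/\log n\to\infty$ and $\sigma^2=o(np/\log n)$, and condition on the graph of observed pairs. The two Le Cam deficiencies between the experiments are, up to $o(1)$,
$$2\Phi\Big(\frac{\sigma^2}{p\sqrt{6n}}\Big)-1\qquad\text{and}\qquad 2\Phi\Big(\frac{\sigma}{4\sqrt p}\Big)-1 .$$
In this range, the upper bound therefore extends to all decision problems if and only if $\sigma^2/p=o(\sqrt n)$, and the lower bound extends if and only if $\sigma^2/p\to0$. The main tool is a formula for the joint law of the maximum likelihood estimator, with total variation error at most $Cn\exp(-c_0np/\sigma^2)$.

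## 1 Introduction

Phase synchronization [14] asks for $n$ angles given noisy measurements of their differences. Let $\mathbb C_1$ be the unit circle and $z^*\in\mathbb C_1^n$. For each edge $j<k$ of a graph with adjacency matrix $A$, one observes
$$Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\tag{1}$$
with independent $W_{jk}\sim\mathcal{CN}(0,1)$. We extend $Y$ and $W$ to Hermitian matrices. The vector $z^*$ is identifiable only up to a global phase. The maximum likelihood estimator (MLE) $\hat z$ maximizes $z^{\mathrm H}(A\circ Y)z$ over $\mathbb C_1^n$.

Gao and Zhang [7] studied (1) on the Erdős–Rényi graph with edge probability $p$, under the loss $\min_{\alpha\in\mathbb C_1}\|\alpha\hat z-z^*\|^2$. For $\sigma^2=o(np)$ and $np/\log n\to\infty$, they proved a minimax lower bound $(1-o(1))R$ and a matching high-probability bound for the MLE, where
$$R=\frac{\sigma^2}{2p}.\tag{2}$$
The same constant was later obtained for the semidefinite relaxation [8] and for the spectral method [17]. Entrywise error bounds are proved in [19], and the distance between the MLE and the relaxation is bounded in [18]. Entrywise distributional approximations for the orthogonal group appear in [20].

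Asymptotically, $R$ is the trace of the inverse Fisher information, which is a multiple of the inverse graph Laplacian (compare [5]). For squared error, then, synchronization behaves like a Gaussian shift experiment. The strongest version of this statement would cover every decision problem at once. This paper finds where that version holds, and by how much it fails elsewhere.

The graph is ancillary, so we hold it fixed. Write $d=np$, let $d_j$ be the degrees, and let $J$ be the all-ones matrix. We assume
$$\frac{d}{\log n}\to\infty,\qquad \max_j|d_j-d|=o(d),\qquad \|A-pJ\|_{\rm op}=O(\sqrt d).\tag{3}$$
By [7, Lemma 5.1] and the Borel–Cantelli lemma, almost every sequence of Erdős–Rényi graphs with $np/\log n\to\infty$ satisfies (3).

Let $L$ be the Laplacian, regarded as an operator on $\mathbb H=\{u\in\mathbb R^n:\sum_ju_j=0\}$. The inverse Fisher information for the angles is $\Sigma=\frac{\sigma^2}2L^{-1}$. Let $\mathcal P=(P_z)$ be the experiment (1). Let $\mathcal G=(G_z)$ be the experiment that reveals
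$$X=z^*\circ e^{ig},\qquad g\sim\mathcal N(0,\Sigma),$$
up to a global phase. Le Cam's deficiency [11] is
$$\delta(\mathcal P,\mathcal G)=\inf_{\mathsf K}\sup_z{\rm TV}(\mathsf KP_z,G_z),$$
where $\mathsf K$ ranges over Markov kernels. It is the smallest $\delta$ such that, for every loss with values in $[0,1]$, every risk function available in $\mathcal G$ can be matched in $\mathcal P$ up to $\delta$. Thus $\delta(\mathcal P,\mathcal G)$ governs the transfer of Gaussian upper bounds to synchronization, and $\delta(\mathcal G,\mathcal P)$ governs the transfer of lower bounds.

**Theorem 1.1.** *Assume (3) and $\sigma^2=o(np/\log n)$. With $\Phi$ the standard normal distribution function,*
$$\delta(\mathcal P,\mathcal G)=2\Phi\Big(R\sqrt{\tfrac{2}{3n}}\Big)-1+o(1),\tag{4}$$
$$\delta(\mathcal G,\mathcal P)=2\Phi\Big(\sqrt{\tfrac R8}\Big)-1+o(1).\tag{5}$$
*The value in (4) is attained by the kernel that outputs the MLE.*

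Both transitions are set by the minimax error $R$, but they occur at different scales.

| Minimax error | Case $p=1$ | $\delta(\mathcal P,\mathcal G)$ | $\delta(\mathcal G,\mathcal P)$ | Comparison |
|---|---|---|---|---|
| $R\ll1$ | $\sigma\ll1$ | $\to0$ | $\to0$ | equivalent |
| $1\ll R\ll\sqrt n$ | $1\ll\sigma\ll n^{1/4}$ | $\to0$ | $\to1$ | $\mathcal P$ is strictly more informative |
| $\sqrt n\ll R\ll \frac n{\log n}$ | $n^{1/4}\ll\sigma\ll\sqrt{\frac n{\log n}}$ | $\to1$ | $\to1$ | incomparable |

In the last regime, no estimator has a joint error law close to $\mathcal N(0,\Sigma)$, even though the MLE attains the constant (2). The in-expectation result of [7] assumes $R\to\infty$, which is exactly when (5) tends to one. Theorem 1.1 does not cover $np/\log n\lesssim\sigma^2\ll np$, a range far above both transitions.

The upper bounds rest on the fact that an explicit function of the MLE stays Gaussian long after the MLE itself has ceased to be. Define
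$$T_j=\sum_kA_{jk}\,{\rm Im}\big(\hat z_j\bar{\hat z}_k\,\bar z_j^*z_k^*\big),\qquad j=1,\dots,n.$$

**Theorem 1.2.** *There are absolute constants $C,c_0>0$ such that, for every $\sigma>0$ and every graph whose Laplacian has its spectrum on $\mathbb H$ in $[0.9d,1.1d]$,*
$${\rm TV}\Big(T,\ \mathcal N\big(0,\tfrac{\sigma^2}2L\big)\Big)\le Cn\exp(-c_0d/\sigma^2).$$
*Under (3), this distance tends to one if $\liminf\sigma^2\log n/d>1$.*

The density behind Theorem 1.2 is Pázman's formula for nonlinear least squares, which is known to be almost exact when the mean surface is intrinsically flat [12, 13]. Its classical justification discards samples whose noise vector is longer than the smallest radius of curvature. In (1), that would require $\sigma^2\lesssim1/n$. We validate the formula up to $\sigma^2$ of order $np/\log n$ by combining a stopped determinant martingale with the dual certificate of [2].

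The two lower bounds have different sources. For (4), the sum of fourth powers of the errors separates the MLE from a Gaussian vector, and we show that no data-dependent shift can reduce this sum appreciably. For (5), the observed information reveals directions in which the MLE is more accurate than the Fisher information predicts. This use of observed information follows Efron and Hinkley [6], and the comparison of normal experiments by adding independent noise follows Hansen and Torgersen [9].

**Paper Organization.** Section 2 states a key lemma on the law of the MLE and deduces Theorem 1.2. Sections 3 and 4 establish the upper and lower bounds in Theorem 1.1. Section 5 proves the lemmas.

**Notation.** Put $\varepsilon=\sigma^2/d$, so that $R=n\varepsilon/2$. The edge set is $\mathcal E$. The incidence matrix $B$ is defined by $(Bu)_e=u_j-u_k$ for $e=(j,k)$ with $j<k$, and its rows are $b_e^{\rm T}$. For $c\in\mathbb R^{\mathcal E}$, let $L_c=B^{\rm T}{\rm diag}(c)B$. Inverses, square roots and determinants of Laplacians are taken on $\mathbb H$, and $P=I-J/n$. Scalar functions act on vectors entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. The positive part of a symmetric matrix $M$ is $M_+$. The total variation distance ${\rm TV}$ takes values in $[0,1]$ and, when applied to random variables, refers to their laws.

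## 2 A Key Lemma

In this section we assume only that the spectrum of $L$ on $\mathbb H$ lies in $[0.9d,1.1d]$. In particular, $d_j\le1.1d$. Condition (3) gives $\|L-dP\|_{\rm op}=o(d)$, so it implies this assumption for large $n$.

For $w\in\mathbb C_1^n$, there is at most one $u\in\mathbb H$ with $\|u\|_\infty<\pi/2$ such that $w$ equals $e^{iu}$ up to a global phase. Call it ${\rm Log}\,w$, and set ${\rm Log}\,w=\infty$ if there is none. The error of the MLE is $u={\rm Log}(\hat z\circ\bar z^*)$.

We next split the data into the MLE and a residual. For $a=(c,s)\in\mathbb R^{\mathcal E}\times\ker B^{\rm T}$, let $Z$ be the Hermitian matrix with $Z_{jk}=c_e+is_e$ for $e=(j,k)$, and with zeros off the edges. The antisymmetric matrix $S={\rm Im}\,Z$ satisfies $S\mathbf 1=B^{\rm T}s=0$. Define
$$\mathcal C=\big\{a:\ \|L_c-L\|_{\rm op}\le d/4,\ \ \|S\|_{\rm op}\le d/4\big\}.$$
Let $\Omega$ be the set of data of the form
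$$A\circ Y={\rm diag}(w)\,Z\,{\rm diag}(w)^{\rm H},\qquad w\in\mathbb C_1^n,\ a\in\mathcal C.\tag{6}$$
For every $v\in\mathbb C_1^n$,
$$\mathbf 1^{\rm T}Z\mathbf 1-v^{\rm H}Zv=v^{\rm H}(L_c-iS)v.$$
The matrix $L_c-iS$ is the certificate of [2]. It annihilates $\mathbf 1$, and for $a\in\mathcal C$ its other eigenvalues are at least $0.4d$. Hence $w$ in (6) is the unique MLE up to a global phase. On $\Omega$, the data are therefore in one-to-one correspondence with $(\hat z,a)$, where $\hat z$ is taken modulo a global phase.

Multiplying $z^*$ entrywise by a vector in $\mathbb C_1^n$ multiplies $\hat z$ by the same vector, in law, and preserves $\Omega$ and $a$. So neither $\mathbb P(\Omega)$ nor the law of $(u,a)$ on $\Omega$ depends on $z^*$.

Let $\psi$ be the odd $C^1$ function that equals $\sin$ on $[-1/50,1/50]$ and is affine on either side of that interval. Define
$$\Psi(u)=L^{-1}B^{\rm T}\psi(Bu),\qquad u\in\mathbb H.$$

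**Lemma 2.1.** *The map $\Psi$ is a diffeomorphism of $\mathbb H$ whose inverse is odd and 2-Lipschitz. If $g\sim\mathcal N(0,\Sigma)$, then*
$$\mathbb P(\Omega^c)+\mathbb P\big(\|u\|_\infty>\tfrac1{100}\big)+{\rm TV}\big(u,\Psi^{-1}(g)\big)\le Cne^{-c_0/\varepsilon}.$$

When $\|u\|_\infty\le1/100$, we have $T=B^{\rm T}\sin(Bu)=L\Psi(u)$. Since $Lg\sim\mathcal N(0,\frac{\sigma^2}2L)$, the first claim of Theorem 1.2 follows.

For the second claim, note that $T_j\le d_j$ always. The coordinates of $Lg$ have variances $\sigma^2d_j/2$ and nonpositive correlations. By Slepian's inequality,
$$\mathbb P\big((Lg)_j\le d_j\text{ for all }j\big)\le\Phi\Big(\sqrt{2\max\nolimits_jd_j/\sigma^2}\Big)^n.$$
Under (3), the right side tends to zero when $\liminf\sigma^2\log n/d>1$. This proves Theorem 1.2.

## 3 Upper Bounds on the Deficiencies

From now on, except in Section 5.2, we assume (3) and $\varepsilon\log n\to0$. The bound of Lemma 2.1 is then $o(1)$. We condition $\mathcal P$ on $\Omega$, which changes each deficiency by $o(1)$. Passing to subsequences, we may also assume that
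$$R\to R_0\in[0,\infty],\qquad \varepsilon\sqrt{2n/3}\to\tau\in[0,\infty].$$
The limits claimed in (4) and (5) are then $2\Phi(\tau/2)-1$ and $2\Phi(\sqrt{R_0/8})-1$.

Standardize the two errors by
$$x=\sqrt{2/\varepsilon}\;u,\qquad \gamma=\sqrt{2/\varepsilon}\;g\sim\mathcal N(0,dL^{-1}).$$
For a large absolute constant $K$, Lemmas 2.1 and 5.1 show that both lie, with probability tending to one, in the convex set
$$\mathcal K=\big\{x\in\mathbb H:\ \|x\|_\infty\le K\sqrt{\log n},\ \ \|x\|_6\le Kn^{1/6}\big\}.$$

We use one elementary fact twice. If a log-likelihood ratio $F$ converges to $\mathcal N(-v^2/2,v^2)$ under the reference law, then the total variation distance satisfies
$$\mathbb E(1-e^F)_+\to2\Phi(v/2)-1.\tag{7}$$

### 3.1 Joint Normality of the MLE

Define
$$V(x)=\frac{\sum_jx_j^4-\mathbb E\sum_j\gamma_j^4}{\sqrt{96n}}.$$

**Lemma 3.1.** *(i) If $\tau<\infty$, then $V(\gamma)\Rightarrow\mathcal N(0,1)$, $V(x)\Rightarrow\mathcal N(\tau,1)$, and ${\rm TV}(x,\gamma)\to2\Phi(\tau/2)-1$.*

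*(ii) If $\tau=\infty$, then $\|x\|^2\ge\mathbb E\|\gamma\|^2+(\frac12-o_{\mathbb P}(1))\,n\varepsilon$.*

Using $\hat z$ in place of $X$ gives the upper bound in (4). It follows from part (i) when $\tau<\infty$ and is trivial when $\tau=\infty$.

**Theorem 3.1.** *Under the assumptions of Theorem 1.1, $\limsup\delta(\mathcal P,\mathcal G)\le2\Phi(\tau/2)-1$, and the MLE achieves this bound.*

### 3.2 Reconstructing the Data from a Gaussian Observation

For the other direction we need the law of the error given the residual. Let
$$\nu_a=\mathcal N(0,dL_c^{-1}),\qquad \Xi=L^{-1/2}(L_c-L)L^{-1/2}.$$
The matrix $\Xi$ is the relative difference between the observed and the expected information. For $a\in\mathcal C$, we have $\|\Xi\|_{\rm op}\le1/3$, and the spectrum of $L_c$ on $\mathbb H$ lies in $[0.65d,1.35d]$.

**Lemma 3.2.** *From $(x,a)$ and independent randomness, one can construct a vector $y$ whose conditional law given $a$ is $\nu_a$ and which satisfies*
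$$\|x-y\|^2=O_{\mathbb P}(1+n\varepsilon^2\log n).$$
*If $n\varepsilon^2\log n\to0$, then also $\mathbb E\,{\rm TV}({\rm Law}(x\mid a),\nu_a)\to0$.*

**Lemma 3.3.** *We have $\|\Xi_+\|_{\rm F}^2=(1+o_{\mathbb P}(1))R$. If $R_0<\infty$, then also $\|\Xi\|_{\rm op}=o_{\mathbb P}(1)$.*

**Theorem 3.2.** *Under the assumptions of Theorem 1.1, $\limsup\delta(\mathcal G,\mathcal P)\le2\Phi(\sqrt{R_0/8})-1$.*

*Proof.* We may assume $R_0<\infty$, so that $n\varepsilon^2\log n\to0$. Given $X$, draw $a$ from its marginal law, which does not involve $z^*$. Then draw
$$g'\sim\mathcal N\Big(0,\ \Sigma^{1/2}\big((I+\Xi)^{-1}-I\big)_+\Sigma^{1/2}\Big),$$
and output the data (6) with $w=X\circ e^{ig'}$.

By Lemma 3.2, it suffices to compare, given $a$, the law of $g+g'$ with $\mathcal N(0,\frac{\sigma^2}2L_c^{-1})$. After multiplication by $\Sigma^{-1/2}$, both are product measures in an eigenbasis of $\Xi$. They agree along eigenvalues $\lambda\le0$. Along an eigenvalue $\lambda>0$, their variances are $1$ and $(1+\lambda)^{-1}$. Under the first law, the log-likelihood ratio is
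$$\tfrac12\sum_{\lambda_i>0}\big(\log(1+\lambda_i)-\lambda_i\zeta_i^2\big),$$
with independent standard normal $\zeta_i$. By Lemma 3.3 and Lyapunov's theorem, its conditional law converges in probability to $\mathcal N(-R_0/4,R_0/2)$. Now apply (7). ∎

When $R=o(\sqrt n)$, Lemma 3.1 shows that observing only the MLE is asymptotically equivalent to $\mathcal G$. In that range, (5) is also the exact cost of discarding the residuals, and the MLE is asymptotically sufficient if and only if $R\to0$.

## 4 Lower Bounds on the Deficiencies

In this section $z^*$ has the uniform prior on $\mathbb C_1^n$. For an arbitrary sequence of kernels, we exhibit an event whose prior-averaged probability differs between the true and the simulated experiment. This difference bounds the worst-case total variation distance from below.

### 4.1 No Estimator Improves on the MLE

**Theorem 4.1.** *Under the assumptions of Theorem 1.1, $\liminf\delta(\mathcal P,\mathcal G)\ge2\Phi(\tau/2)-1$.*

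*Proof.* A kernel from $\mathcal P$ to $\mathcal G$ is a randomized estimator $\tilde z$. Put
$$\tilde x=\sqrt{2/\varepsilon}\,{\rm Log}(\tilde z\circ\bar z^*),\qquad h=\sqrt{2/\varepsilon}\,{\rm Log}(\tilde z\circ\bar{\hat z}),$$
and replace $h$ by zero unless $\|h\|_\infty\le2K\sqrt{\log n}$. If $x,\tilde x\in\mathcal K$, then $\tilde x=x+h$.

Under the prior, $\hat z$ modulo a global phase is independent of $(x,a)$. Thus, given $a$, the shift $h$ is independent of the pair $(x,y)$ from Lemma 3.2. Also, $y\in\mathcal K$ with probability tending to one, by Lemma 5.1.

*Case $\tau<\infty$.* Here $\|x-y\|=O_{\mathbb P}(\sqrt{\log n})$. We use
$$(x_j+h_j)^4-x_j^4=4x_j^3h_j+2x_j^2h_j^2+h_j^2(2x_j+h_j)^2$$
and $2x_j^2\ge y_j^2-2(x_j-y_j)^2$. For $x,y\in\mathcal K$, these give
$$\|x+h\|_4^4-\|x\|_4^4\ge\sum_j(4y_j^3h_j+y_j^2h_j^2)-C(\log n)\big(\|x-y\|\,\|h\|+\|x-y\|^2\big).$$
Given $(a,h)$, the sum on the right has mean at least $\|h\|^2/2$. By the Gaussian Poincaré inequality, its variance is $O(\|h\|^2\log n)$. The right side is therefore at least
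$$\tfrac12\|h\|^2-O_{\mathbb P}(\log^{3/2}n)\,\|h\|-O_{\mathbb P}(\log^2n)\ \ge\ -O_{\mathbb P}(\log^3n).$$
Hence $V(x+h)\ge V(x)-o_{\mathbb P}(1)$. By Lemma 3.1(i),
$$\mathbb P\big(\tilde x\in\mathcal K,\ V(\tilde x)\le\tau/2\big)\le\Phi(-\tau/2)+o(1).$$
The same event for $\gamma$ has probability $\Phi(\tau/2)+o(1)$.

*Case $\tau=\infty$.* Let $\omega=h/\|h\|$, with $\omega=0$ if $h=0$. Conditional independence gives $\omega^{\rm T}y=O_{\mathbb P}(1)$. Thus
$$\|x+h\|^2-\|x\|^2\ge-(\omega^{\rm T}x)^2\ge-2(\omega^{\rm T}y)^2-2\|x-y\|^2=-o_{\mathbb P}(n\varepsilon).$$
By Lemma 3.1(ii), the event $\{\tilde x\in\mathcal K,\ \|\tilde x\|^2\le\mathbb E\|\gamma\|^2+n\varepsilon/4\}$ has vanishing probability. For $\gamma$ its probability tends to one, because $\|\gamma\|^2$ has standard deviation $O(\sqrt n)=o(n\varepsilon)$. ∎

### 4.2 A Decision Problem That Beats the Gaussian Bound

Consider a statistician who reports an estimate together with a positive semidefinite weight matrix. The aim is to make the weighted squared error fall a prescribed distance below its Cramér–Rao value. In $\mathcal G$, the data are of no help in choosing the weights. In $\mathcal P$, the choice $\Xi_+$ succeeds more often.

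To make this precise, define
$$Q_a(x)=\big\|\Xi_+^{1/2}(L/d)^{1/2}x\big\|^2,\qquad t_a={\rm Tr}\,\Xi_+-\tfrac12\|\Xi_+\|_{\rm F}^2.$$
By Lemma 3.3, there are sets $\mathcal A_n\subset\mathcal C$ with $\mathbb P(a\in\mathcal A_n)\to1$ on which the conclusions of that lemma hold with deterministic $o(1)$ terms. Consider the event
$$\mathcal S=\{a\in\mathcal A_n,\ x\in\mathcal K,\ Q_a(x)\le t_a\}.$$
It is determined by the data and $z^*$. Data outside $\Omega$ count as failures.

**Theorem 4.2.** *Under the assumptions of Theorem 1.1, suppose $R_0>0$. For data from $\mathcal P$, we have $\mathbb P(\mathcal S)\to\Phi(\sqrt{R_0/8})$. For data produced from $\mathcal G$ by any sequence of kernels, $\limsup\mathbb P(\mathcal S)\le\Phi(-\sqrt{R_0/8})$. Consequently, for every $R_0\in[0,\infty]$,*
$$\liminf\delta(\mathcal G,\mathcal P)\ge2\Phi(\sqrt{R_0/8})-1.$$

*Proof.* Fix $a\in\mathcal A_n$, and let $\lambda_i$ be the positive eigenvalues of $\Xi$. Then $Q_a(\gamma)$ has the law of $\sum\lambda_i\zeta_i^2$. Under $\nu_a$, the variable $Q_a(y)$ has the law of $\sum\lambda_i\zeta_i^2/(1+\lambda_i)$.

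*True data.* If $R_0<\infty$, then $Q_a(y)-t_a\Rightarrow\mathcal N(-R_0/2,2R_0)$, uniformly over $\mathcal A_n$. The total variation statement of Lemma 3.2 gives the claim.

If $R_0=\infty$, then $\lambda_i\le1/3$ and Chebyshev's inequality give
$$Q_a(y)\le{\rm Tr}\,\Xi_+-\tfrac34\|\Xi_+\|_{\rm F}^2+O_{\mathbb P}(\sqrt R).$$
Moreover, $\|x-y\|=o_{\mathbb P}(\sqrt R)$ and $\|\Xi_+(L/d)^{1/2}y\|=O_{\mathbb P}(\sqrt R)$. Expanding the quadratic form gives $Q_a(x)=Q_a(y)+o_{\mathbb P}(R)$. Hence $\mathbb P(\mathcal S)\to1$.

*Simulated data.* Under the prior, $\gamma$ is independent of $X$. It is thus independent of the output $(\hat z,a)$ and of $h=\sqrt{2/\varepsilon}\,{\rm Log}(\hat z\circ\bar X)$. On $\mathcal S\cap\{\gamma\in\mathcal K\}$, the vector $h$ is finite and $x=\gamma+h$.

Anderson's inequality [1] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Therefore
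$$\mathbb P(\mathcal S)\le\sup_{a\in\mathcal A_n}\mathbb P\big(Q_a(\gamma)\le t_a\big)+o(1).$$
The variable $Q_a(\gamma)-t_a$ has mean $(1+o(1))R/2$ and variance $(2+o(1))R$. Lyapunov's theorem when $R_0<\infty$, and Chebyshev's inequality when $R_0=\infty$, give the limit $\Phi(-\sqrt{R_0/8})$. ∎

Theorems 3.1, 3.2, 4.1 and 4.2 together prove Theorem 1.1.

## 5 Proofs

By the invariance noted in Section 2, we take $z^*=\mathbf 1$ throughout.

### 5.1 Some Auxiliary Lemmas

We use the following known inequalities, in which $\xi$ is a standard Gaussian vector.

**(F1)** If $f$ is $M$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>t)\le2e^{-t^2/(2M^2)}$. For locally Lipschitz $f$, ${\rm Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.

**(F2)** For fixed $n\times n$ Hermitian matrices $M_e$, Tropp [16] gives
$$\mathbb P\Big(\big\|\textstyle\sum_e\xi_eM_e\big\|_{\rm op}\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_eM_e^2\|_{\rm op}}\Big).$$

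**(F3)** With probability tending to one, $\|A\circ W\|_{\rm op}\le C(\max_j\sqrt{d_j}+\sqrt{\log n})$ [3].

**(F4)** Let $\nu$ be Gaussian with covariance at most $2I$. Let $\mu$ be supported on a convex set $\mathcal K$, with density proportional to $e^F$ relative to $\nu$. If $\|\nabla F\|\le M$ on $\mathcal K$, then
$${\rm KL}(\mu\|\nu)\le M^2-\log\nu(\mathcal K),\qquad W_2^2(\mu,\nu)\le4\,{\rm KL}(\mu\|\nu).$$
The first bound is the logarithmic Sobolev inequality for $\nu$ conditioned on $\mathcal K$ [4]. The second, in which $W_2$ is the quadratic Wasserstein distance, is Talagrand's inequality [15]. Logarithmic Sobolev inequalities were used in this way for Laplace approximations in [10].

**Lemma 5.1.** *If $K$ is large enough, then $\mathbb P(f(\xi)\in\mathcal K)\to1$, uniformly over odd 3-Lipschitz maps $f$ with values in $\mathbb H$.*

*Proof.* Each coordinate is centered, so (F1) bounds its tail by $2e^{-t^2/18}$. This gives the $\ell_\infty$ bound and $\mathbb E\|f(\xi)\|_6\le Cn^{1/6}$. Since $\|f\|_6$ is 3-Lipschitz, a second use of (F1) gives the $\ell_6$ bound. ∎

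The lemma applies to $\gamma$, to $\sqrt{2/\varepsilon}\,\Psi^{-1}(g)$, and to each $\nu_a$ with $a\in\mathcal C$. For $x\in\mathcal K$ and $u=\sqrt{\varepsilon/2}\,x$, we have
$$\|u\|_\infty\lesssim\sqrt{\varepsilon\log n}=o(1),\qquad\|u\|\lesssim\sqrt{n\varepsilon},\qquad\|u\|_6^3\lesssim\sqrt n\,\varepsilon^{3/2}.\tag{8}$$
Define
$$G(x)=\sum_jx_j^4+\frac3n\|x\|^4,\qquad v(x)=Px^3+\frac3n\|x\|^2x.$$
On $\mathbb H$, we have $\nabla G=4v$ and $x^{\rm T}v(x)=G(x)$. On $\mathcal K$, we have $\|v(x)\|\lesssim\sqrt n$.

**Lemma 5.2.** *Let $f(t)=f_3t^3+O(|t|^5)$ near zero. Uniformly over $x\in\mathcal K$, with $u=\sqrt{\varepsilon/2}\,x$,*
$$\big\|B^{\rm T}f(Bu)-f_3\,d\,(\varepsilon/2)^{3/2}v(x)\big\|=o\big(d\sqrt n\,\varepsilon^{3/2}\big).$$

*Proof.* The fifth-order remainder contributes at most $C\|u\|_\infty^2\big(d|u_j|^3+(A|u|^3)_j\big)$ to coordinate $j$. This is negligible by (8). For the cubic term,
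$$\big(B^{\rm T}(Bx)^3\big)_j=d_jx_j^3-3x_j^2(Ax)_j+3x_j(Ax^2)_j-(Ax^3)_j.$$
Replacing $d_j$ by $d$ and $A$ by $pJ$ gives $d\,v(x)$.

The matrix $\Delta=A/d-J/n$ has $\ell_2$ operator norm $o(1)$, and its $\ell_\infty$ operator norm is at most 3. By Riesz–Thorin interpolation, its $\ell_3$ and $\ell_6$ operator norms are $o(1)$. Hölder's inequality then gives
$$\|x^2\circ\Delta x\|+\|x\circ\Delta x^2\|+\|\Delta x^3\|\le\|x\|_6^2\|\Delta x\|_6+\|x\|_6\|\Delta x^2\|_3+\|\Delta x^3\|=o(\sqrt n).$$
Together with $d_j=(1+o(1))d$, this proves the lemma. ∎

**Lemma 5.3.** *With probability tending to one, the matrix $Z$ in (6) satisfies*
$$\|Z-A\|_{\rm op}\lesssim d\sqrt\varepsilon,\qquad\|{\rm Re}\,Z-A-\sigma A\circ{\rm Re}\,W\|_{\rm op}\lesssim d\sqrt\varepsilon\sqrt{\varepsilon\log n}.$$

*Proof.* We work on the event that $x\in\mathcal K$ and $\sigma\|A\circ W\|_{\rm op}\lesssim d\sqrt\varepsilon$; see (F3). With $D={\rm diag}(e^{iu})$, we have $Z=D^{\rm H}(A+\sigma A\circ W)D$. If $|f_j|\le|u_j|$ for all $j$, then (3) and (8) give
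$$\|A\,{\rm diag}(f)\|_{\rm op}\le p\sqrt n\,\|u\|+C\sqrt d\,\|u\|_\infty\lesssim d\sqrt\varepsilon.\tag{9}$$
Taking $f=e^{iu}-\mathbf 1$ proves the first bound.

The entries of ${\rm Re}(D^{\rm H}AD)-A$ are at most $\|u\|_\infty A_{jk}(|u_j|+|u_k|)$ in absolute value. By (9), this matrix has norm $O(\|u\|_\infty d\sqrt\varepsilon)$. Conjugation by $D$ changes $\sigma A\circ W$ by at most $2\|u\|_\infty\sigma\|A\circ W\|_{\rm op}$ in norm. The second bound follows. ∎

### 5.2 Proof of Lemma 2.1

Step 1 studies $\Psi$, and Step 2 computes the joint density of the error and the residual. Steps 3 and 4 integrate out the two parts of the residual. We write $\eta$ for any quantity bounded by $Cne^{-c_0/\varepsilon}$ with absolute constants. After enlarging $C$, we may assume $\varepsilon\le1/100$.

**Step 1: The comparison law.** Since $0.99\le\psi'\le1$, the map $L\Psi$ is the gradient of a strongly convex $C^2$ function on $\mathbb H$. Hence $\Psi$ is a diffeomorphism, and it is odd. The derivative of its inverse is $L_{\psi'(Bu)}^{-1}L$, whose norm is at most $1.1/(0.99\cdot0.9)<2$.

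The coordinates of $g$ and of $\Psi^{-1}(g)$ are centered, $2\sqrt\varepsilon$-Lipschitz functions of a standard Gaussian vector. By (F1), $\Psi^{-1}(g)$ lies with probability at least $1-\eta$ in
$$U=\{u\in\mathbb H:\ \|u\|_\infty\le1/100,\ \|\Psi(u)\|_\infty\le1/100\}.$$
Let $\varphi$ be the density of $g$ on $\mathbb H$. Wherever $\|u\|_\infty\le1/100$, the density of $\Psi^{-1}(g)$ is
$$q(u)=\varphi(\Psi(u))\,\frac{\det L_{\cos Bu}}{\det L}.\tag{10}$$

**Step 2: A change of variables.** Consider the map
$$(u,c,s)\mapsto(Y_e)_{e\in\mathcal E}=e^{iBu}\circ(c+is).$$
Its domain $\mathbb H\times\mathbb R^{\mathcal E}\times\ker B^{\rm T}$ has dimension $2|\mathcal E|$. By the certificate in Section 2, the map is injective on $U\times\mathcal C$, and on that set $u$ is the error of the MLE.

Multiplication by $e^{-iBu}$ is an isometry. After applying it, the differential of the map is
$$(\dot u,\dot c,\dot s)\mapsto(\dot c-s\circ B\dot u)+i(\dot s+c\circ B\dot u).$$
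Let $\Pi=BL^{-1}B^{\rm T}$ be the projection onto the range of $B$, and split the imaginary part according to $\Pi$ and $I-\Pi$. The differential becomes block triangular. Two of its diagonal blocks are identities, and the third is $\dot u\mapsto BL^{-1}L_c\dot u$. The Jacobian is therefore $\det L_c/\sqrt{\det L}$.

The data have density $(\pi\sigma^2)^{-|\mathcal E|}\exp(-\sum_e|Y_e-1|^2/\sigma^2)$, and
$$\sum_e|Y_e-1|^2=\|c-\cos Bu\|^2+\|s+(I-\Pi)\sin Bu\|^2+\|\Pi\sin Bu\|^2.$$
For $u\in U$, the last term is $\Psi(u)^{\rm T}L\Psi(u)$. On $U\times\mathcal C$, the density of $(u,c,s)$ is thus exactly
$$q(u)\cdot\frac{\det L_c}{\det L_{\cos Bu}}\,\varphi_u^{\rm re}(c)\cdot\varphi_u^{\rm im}(s).\tag{11}$$
Here $\varphi_u^{\rm re}$ is the density of $\cos Bu+\frac\sigma{\sqrt2}\xi$. Likewise, $\varphi_u^{\rm im}$ is the density on $\ker B^{\rm T}$ of $(I-\Pi)(\frac\sigma{\sqrt2}\xi-\sin Bu)$.

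**Step 3: The imaginary residuals.** Fix $u\in U$. Under $\varphi_u^{\rm im}$,
$$s=\tfrac\sigma{\sqrt2}\xi-\sin Bu+B\Psi(u)-Bg',\qquad g'=\tfrac\sigma{\sqrt2}L^{-1}B^{\rm T}\xi\sim\mathcal N(0,\Sigma).$$
With probability at least $1-\eta$, we have $\|g'\|_\infty\le1/100$. The last three terms then sum to at most $0.06$ in absolute value on every edge. They contribute at most $0.066d$ to $\|S\|_{\rm op}$.

For the first term, apply (F2) to $i$ times the corresponding antisymmetric matrix. The variance parameter is $\frac{\sigma^2}2\max_jd_j$, so this term contributes at most $d/8$ with probability at least $1-\eta$. Therefore
$$\int_{\|S\|_{\rm op}\le d/4}\varphi_u^{\rm im}(s)\,{\rm d}s\ge1-\eta.\tag{12}$$

**Step 4: The determinant.** Fix $u\in U$, and let $\beta$ be a standard Brownian motion in $\mathbb R^{\mathcal E}$. Put
$$c(t)=\cos Bu+\tfrac\sigma{\sqrt2}\beta(t),\qquad M_t=\frac{\det L_{c(t)}}{\det L_{c(0)}},\qquad \kappa=\inf\big\{t:\|L_{c(t)}-L_{c(0)}\|_{\rm op}\ge\tfrac d5\big\}.$$
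We have $\|L_{c(0)}-L\|_{\rm op}\le d/1000$. Up to time $\kappa$, it follows that $\|L_{c(t)}-L\|_{\rm op}\le d/4$, that $M_t$ is positive and bounded, and that
$$r_e(t)=b_e^{\rm T}L_{c(t)}^{-1}b_e\in[0,4/d].$$

Each weight $c_e$ enters $L_c$ through a rank-one matrix. So $\det L_c$ is affine in each weight separately, and Itô's formula has no second-order term:
$${\rm d}M_t=M_t\,\tfrac\sigma{\sqrt2}\sum_er_e(t)\,{\rm d}\beta_e(t),\qquad t\le\kappa.$$
Hence ${\rm d}\mathbb Q=M_{1\wedge\kappa}\,{\rm d}\mathbb P$ defines a probability measure. By Girsanov's theorem, there is a $\mathbb Q$-Brownian motion $\tilde\beta$ with
$$c(t)-c(0)=\tfrac\sigma{\sqrt2}\tilde\beta(t)+\tfrac{\sigma^2}2\int_0^tr(t')\,{\rm d}t',\qquad t\le1\wedge\kappa.$$
Every coordinate of the drift lies in $[0,2\varepsilon]$, so its Laplacian has norm at most $2.2\varepsilon d\le d/30$. Lévy's maximal inequality and (F2), with $\sum_e(b_eb_e^{\rm T})^2=2L$, give
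$$\mathbb Q(\kappa\le1)\le2\,\mathbb P\Big(\tfrac\sigma{\sqrt2}\|L_\xi\|_{\rm op}\ge\tfrac d6\Big)\le\eta.$$
Since $\det L_c>0$ whenever $\|L_c-L\|_{\rm op}\le d/4$, we conclude that
$$\int_{\|L_c-L\|_{\rm op}\le d/4}\frac{\det L_c}{\det L_{\cos Bu}}\,\varphi_u^{\rm re}(c)\,{\rm d}c\ \ge\ \mathbb E\big[M_1\mathbb I\{\kappa>1\}\big]=\mathbb Q(\kappa>1)\ge1-\eta.\tag{13}$$

**Step 5: Conclusion.** By (11), (12) and (13), every Borel set $U'\subset U$ satisfies
$$\mathbb P(\Omega,\ u\in U')\ge(1-2\eta)\int_{U'}q.$$
Since $\int_Uq\ge1-\eta$, all three bounds in the lemma follow. ∎

### 5.3 Proof of Lemma 3.1

By Lemma 2.1, we may take $u=\Psi^{-1}(g)$. Apply Lemma 5.2 to $t-\sin t$ and use $\|dL^{-1}-P\|_{\rm op}=o(1)$. Uniformly on $\mathcal K$, this gives
$$u-\Psi(u)=L^{-1}B^{\rm T}(Bu-\sin Bu)=\tfrac16(\varepsilon/2)^{3/2}\big(v(x)+o(\sqrt n)\big).\tag{14}$$
Here and below, vector remainders are measured in the Euclidean norm.

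**Part (ii).** Equation (14) says that $\gamma=x-\frac\varepsilon{12}(v(x)+o(\sqrt n))$. Hence
$$\|\gamma\|^2=\|x\|^2-\tfrac\varepsilon6G(x)+o(n\varepsilon).$$
Also $\|\gamma\|^2=\mathbb E\|\gamma\|^2+O_{\mathbb P}(\sqrt n)=(1+o_{\mathbb P}(1))n$. It follows that $\|x\|^2=(1+o_{\mathbb P}(1))n$, and so $G(x)\ge(3-o_{\mathbb P}(1))n$. Since $\sqrt n=o(n\varepsilon)$, part (ii) follows.

**Part (i).** Now $\varepsilon\sqrt n=O(1)$. By (10), the log-likelihood ratio of $x$ against $\gamma$ on $\mathcal K$ is
$$F=\log\frac{\det L_{\cos Bu}}{\det L}+\frac{u^{\rm T}Lu-\Psi(u)^{\rm T}L\Psi(u)}{\sigma^2}.$$
We estimate its gradient uniformly on $\mathcal K$, where $\|L_{\cos Bu}-dP\|_{\rm op}=o(d)$.

The first term has $u$-gradient $-B^{\rm T}(r\circ\sin Bu)$, where $r_e=b_e^{\rm T}L_{\cos Bu}^{-1}b_e=(2+o(1))/d$ uniformly in $e$. This gradient equals $-2u+o(\|u\|)$.

The second term has $u$-gradient
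$$\frac2{\sigma^2}\Big[B^{\rm T}\big((1-\cos Bu)\circ Bu\big)+L_{\cos Bu}\big(u-\Psi(u)\big)\Big]=\frac2\varepsilon\Big(\frac12+\frac16\Big)\Big(\frac\varepsilon2\Big)^{3/2}\big(v(x)+o(\sqrt n)\big),$$
by Lemma 5.2 and (14). In the variable $x$, we obtain
$$\nabla F=\tfrac\varepsilon3v(x)-\varepsilon x+o(1).$$
Since $\mathcal K$ is convex, $F$ is $O(1)$-Lipschitz on it. Integrating the gradient gives
$$F(x)=\frac\varepsilon{12}\sum_jx_j^4+\frac\varepsilon{4n}\big(\|x\|^2-n\big)^2+F_0(x),\tag{15}$$
where $F_0$ is $o(1)$-Lipschitz on $\mathcal K$.

Evaluate (15) at $\gamma$. Extending $F_0$ to $\mathbb H$ with the same Lipschitz constant and using (F1), we see that $F_0(\gamma)$ is a constant plus $o_{\mathbb P}(1)$. The same holds for the middle term, because $\|\gamma\|^2-n$ is a deterministic $o(n)$ plus $O_{\mathbb P}(\sqrt n)$. As $\frac\varepsilon{12}\sqrt{96n}\to\tau$, there are constants $k_n$ such that
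$$F(\gamma)=k_n+(\tau+o(1))V(\gamma)+o_{\mathbb P}(1).\tag{16}$$

To find the limit of $V(\gamma)$, write $\gamma=\Gamma\zeta$, where $\zeta$ is standard normal in $\mathbb R^n$ and $\Gamma=(dL^{-1})^{1/2}P$. Then $\|\Gamma-P\|_{\rm op}=o(1)$ and $\max_j\mathbb E(\gamma_j-\zeta_j)^2=o(1)$. The gradient of $\sum\gamma_j^4-\sum\zeta_j^4$ with respect to $\zeta$ is
$$4\big[\Gamma(\gamma^3-\zeta^3)+(\Gamma-P)\zeta^3-n^{-1}J\zeta^3\big],$$
and its expected squared norm is $o(n)$. By (F1), the difference has variance $o(n)$. Since ${\rm Var}\,\zeta_1^4=96$, the central limit theorem gives $V(\gamma)\Rightarrow\mathcal N(0,1)$.

It remains to identify $k_n$. Let $\bar F$ be an $O(1)$-Lipschitz extension of $F$ from $\mathcal K$ to $\mathbb H$. By (16) and (F1), $\bar F(\gamma)-k_n$ has bounded mean and uniformly sub-Gaussian tails. Its exponential is therefore uniformly integrable, and
$$1-o(1)=\mathbb P(x\in\mathcal K)=\mathbb E\big[e^{\bar F(\gamma)}\mathbb I\{\gamma\in\mathcal K\}\big]=e^{k_n}\big(e^{\tau^2/2}+o(1)\big).$$
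Thus $k_n\to-\tau^2/2$. Now (7) gives the limit of the total variation distance, and Le Cam's third lemma gives $V(x)\Rightarrow\mathcal N(\tau,1)$. ∎

### 5.4 Proofs of Lemma 3.2 and Lemma 3.3

**Proof of Lemma 3.2.** The change of variables in Step 2 of Section 5.2 is valid for all $\|u\|_\infty\le1/100$, and its Jacobian does not depend on $u$. Let $\mu_a$ be the conditional law of $x$ given $a$ and $x\in\mathcal K$. Its density on $\mathcal K$ is proportional to
$$\exp\Big(\frac2{\sigma^2}\big(c^{\rm T}\cos Bu-s^{\rm T}\sin Bu\big)\Big),\qquad u=\sqrt{\varepsilon/2}\,x.$$
Using $B^{\rm T}s=0$, we obtain
$$\nabla_x\log\frac{{\rm d}\mu_a}{{\rm d}\nu_a}=\frac{\sqrt2}{d\sqrt\varepsilon}\,B^{\rm T}\big[c\circ(Bu-\sin Bu)+s\circ(1-\cos Bu)\big].\tag{17}$$
By Lemma 5.3, we may restrict attention to residuals with $\|Z-A\|_{\rm op}\lesssim d\sqrt\varepsilon$.

Write $c=\mathbf 1+(c-\mathbf 1)$. By Lemma 5.2, $\|B^{\rm T}(Bu-\sin Bu)\|\lesssim d\sqrt n\,\varepsilon^{3/2}$. The other two contributions to $B^{\rm T}[\,\cdot\,]$ have coordinates $\sum_kN_{jk}f(u_j-u_k)$, where
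$$(N,f)=({\rm Re}\,Z-A,\ t-\sin t)\qquad\text{or}\qquad(N,f)=(S,\ 1-\cos t).$$
In both cases $\|N\|_{\rm op}\lesssim d\sqrt\varepsilon$, and $f(t)=\sum_{l\ge2}f_lt^l$ with $|f_l|\le1/l!$. By the binomial theorem, the vector in question equals
$$f(u)\circ N\mathbf 1+\sum_{l\ge2}f_l\sum_{m=1}^l\binom lm\,u^{l-m}\circ N(-u)^m.$$
By (8), the double sum has norm at most
$$\sum_{l\ge2}\frac{2^l}{l!}\|N\|_{\rm op}\|u\|_\infty^{l-1}\|u\|\lesssim d\,\varepsilon^{3/2}\sqrt{n\log n}.$$
The term $f(u)\circ N\mathbf 1$ vanishes when $N=S$. In the other case, $|(N\mathbf 1)_j|=|(L_c-L)_{jj}|\le d/4$, so its norm is $O(d\|u\|_6^3)$.

Altogether, (17) has norm $O(\varepsilon\sqrt{n\log n})$ on $\mathcal K$. Then (F4) and Lemma 5.1 give
$${\rm KL}(\mu_a\|\nu_a)+W_2^2(\mu_a,\nu_a)\lesssim n\varepsilon^2\log n+o(1).$$
We also have $\mathbb E\,{\rm TV}({\rm Law}(x\mid a),\mu_a)=\mathbb P(x\notin\mathcal K)\to0$. To construct $y$, compose a maximal coupling of ${\rm Law}(x\mid a)$ and $\mu_a$ with an optimal quadratic coupling of $\mu_a$ and $\nu_a$. The total variation statement follows from Pinsker's inequality. ∎

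**Proof of Lemma 3.3.** Statements that hold in probability are unaffected by conditioning on $\Omega$, so we may compute under the original Gaussian law of $W$. Let $\xi_e=\sqrt2\,{\rm Re}\,W_e$ and
$$\Xi^0=\tfrac\sigma{\sqrt2}L^{-1/2}L_\xi L^{-1/2}.$$
Any symmetric matrix $N$ satisfies $\|{\rm diag}(N\mathbf 1)-N\|_{\rm F}\le2\sqrt n\,\|N\|_{\rm op}$. The second bound of Lemma 5.3 therefore gives
$$\|\Xi-\Xi^0\|_{\rm F}=o_{\mathbb P}(\sqrt{n\varepsilon})=o_{\mathbb P}(\sqrt R).\tag{18}$$
The matrices $\Xi^0$ and $-\Xi^0$ have the same law. Since $b_e^{\rm T}L^{-1}b_e=(2+o(1))/d$ uniformly in $e$ and $|\mathcal E|=(1+o(1))nd/2$,
$$\mathbb E\|\Xi^0_+\|_{\rm F}^2=\tfrac12\,\mathbb E\|\Xi^0\|_{\rm F}^2=\frac{\sigma^2}4\sum_e(b_e^{\rm T}L^{-1}b_e)^2=(1+o(1))R.$$

The map $M\mapsto M_+$ is a projection onto a convex cone, so it is 1-Lipschitz in the Frobenius norm. Moreover, $\|L_\xi\|_{\rm F}^2\le(2\max_jd_j+2)\|\xi\|^2$. Hence $\|\Xi_+^0\|_{\rm F}$ is an $O(\sqrt\varepsilon)$-Lipschitz function of $\xi$, and its variance is $O(\varepsilon)=o(R)$. Together with (18), this proves the first claim.

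Finally, (F2) gives $\|\Xi^0\|_{\rm op}=O_{\mathbb P}(\sqrt{\varepsilon\log n})=o_{\mathbb P}(1)$. When $R$ is bounded, (18) transfers this conclusion to $\Xi$. ∎
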